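# The Conflict Dimension: Limits of Partially Supervised Group Robustness With Realizable Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Training for worst-group accuracy usually calls for group labels, which cost more than class labels. The BARACK method of Sohoni et al. predicts the missing group labels, and its guarantee is useful when those predictions are accurate. We determine when a small number of group labels can suffice for *any* method.

We study binary classification with 0–1 loss and unlimited class labels. The number of groups is fixed, the groups are given by an unknown member of a class $\mathcal F_1$, and the benchmark is the best mixture from a class $\mathcal F_2$. Each group is absent or has probability at least $q$, where $q\le 1/50$. For every pair of classes, the optimal excess worst-group error tends to zero with the number $m$ of group labels if and only if a combinatorial parameter $d$, the *conflict dimension*, is finite. For $d$ above a constant, the error lies between $\min\{1,d/(qm)\}$ and $\sqrt{d\log(1/q)/(qm)}$ in order. Both ends are attained, up to the logarithm.

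When a group is a class paired with a binary attribute and $d\ge5$, the rate in $m$ is exactly one of $1/m$, $1/\sqrt m$ and $1$. In contrast, for each $\gamma\in[0,1/2]$ we construct a problem that needs no group labels, yet on which the best rate for methods that output a mixture from $\mathcal F_2$, including BARACK, is $m^{-\gamma}$. All results are information-theoretic.

## 1 Introduction

A classifier with small average error can still fail on a rare group. Group distributionally robust optimization (GDRO) addresses this by minimizing the largest per-group loss [15], but it needs the group of each training point. Often only a few points come with this information.

Sohoni et al. [16] analyze two ways to proceed from $m$ group labels when the rarest group has probability $q$. Subset-GDRO discards the other points and has excess risk $\tilde O(1/\sqrt{qm})$. BARACK fits a group classifier from a class $\mathcal F_1$, then runs GDRO over a class $\mathcal F_2$ with the predicted groups. When $\mathcal F_1$ contains the true grouping, its base version has excess risk $\tilde O(1/(q\sqrt m))$.

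The first guarantee needs enough group labels to learn $\mathcal F_2$, and the second needs enough to learn $\mathcal F_1$. Yet the experiments in [16] show good worst-group accuracy with rather poor group predictions. That paper also raises the question of how class labels and group labels compare in value.

We therefore ask: **if class labels are free, which problems can be solved with few group labels?** The answer is not determined by the complexity of either class alone. Call an input a *conflict* if its group depends on its class label. At such an input, changing the prediction moves errors from one group to another. What matters is the size of the largest set on which both the conflicts and the predictions can be arbitrary.

**Contributions.** We work with binary classes, 0–1 loss, realizable groups and a fixed number of groups. Each group is absent or has probability at least $q$, where $q\le1/50$.

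- We prove that, with unlimited class labels, the conflict dimension characterizes learnability for every pair $(\mathcal F_1,\mathcal F_2)$. The lower bound applies to each pair separately and to all algorithms (Theorem 1).
- When each group lies within a class, we attain our upper bound by GDRO with soft group weights and a finite class-labeled sample. The VC dimension of $\mathcal F_2$ is then paid for by class labels alone (Theorem 2).
- For groups formed from the class and a binary attribute, with conflict dimension at least five, we show that exactly three rates occur and say which pairs have each (Theorem 3).
- When groups cut across classes, we show that restricting the output to mixtures from $\mathcal F_2$ can turn a problem that needs no group labels into one with rate $m^{-\gamma}$, for any $\gamma\in[0,1/2]$ (Theorem 4).

## 2 Background

### 2.1 Problem Setup

Class labels lie in $\{\pm1\}$ and group labels in $[G]$, with $G\ge2$. Let $\mathcal F_1$ be a nonempty class of maps $h:\mathcal X\times\{\pm1\}\to[G]$. As in [16], the group may depend on the class label. Let $\mathcal F_2$ be a nonempty class of maps $\mathcal X\to\{\pm1\}$.

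An *instance* is a distribution $P$ of $(x,y)$ together with some $h\in\mathcal F_1$. The group is $z=h(x,y)$, and we require $q_g:=P(z=g)\in\{0\}\cup[q,1]$ for all $g$. Some of our lower bounds use the freedom to leave a group absent.

A predictor is a map $f:\mathcal X\to[-1,1]$, read as a randomized classifier. Its errors are
$$L_g(f)=\mathbb E\Big[\tfrac{1-yf(x)}2\,\Big|\,z=g\Big],\qquad L_{robust}(f)=\max_g L_g(f),$$
with $L_g=0$ for absent groups. The benchmark $L^*$ is the infimum of $L_{robust}$ over the convex hull $\operatorname{conv}\mathcal F_2$.

The learner receives a sample $\mathcal D_1$ of $m$ independent triples $(x,y,z)$. We model unlimited class labels by also giving it $P$, and define
$$R_m=\inf_{\hat f}\ \sup_{(P,h)}\ \mathbb E\,\big(L_{robust}(\hat f)-L^*\big)_+ .$$
To avoid questions of measurability, $P$ has finite support, of unrestricted size. A learner that knows $P$ can simulate class-labeled data, so lower bounds on $R_m$ hold for every total sample size $n$.

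A learner is *proper* if $\hat f\in\operatorname{conv}\mathcal F_2$, and $R_m^{prop}\ge R_m$ is the minimax value for proper learners. Every version of BARACK whose second stage trains over $\mathcal F_2$ is proper. The groups are *nested* if each group $g$ has a class $y_g$ such that $h(x,y)=g$ implies $y=y_g$ for all $h\in\mathcal F_1$. All four datasets in [16] have nested groups.

**Definition.** For $g\ne g'$, the *conflict set* of $h$ is
$$C_{g,g'}(h)=\{x: h(x,-1)=g,\ h(x,1)=g'\}.$$
The *conflict dimension* $d$ is the supremum of the sizes of finite sets that are shattered both by $\mathcal F_2$ and, for some $g\neq g'$, by $\{C_{g,g'}(h):h\in\mathcal F_1\}$.

### 2.2 Related Work

**Partial group labels.** Besides [16], methods for this setting include semi-supervised attribute estimation [12], worst-case assignment of the missing groups [11], and GDRO with soft memberships [6]. Diana et al. [5] showed that a proxy for a sensitive attribute can serve downstream fair learning if it is multiaccurate [8], even when it is not accurate. Algorithm 2 uses that idea. To our knowledge, no earlier work characterizes the pairs of classes for which few group labels suffice.

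**Learning with two classes.** The closest earlier work is by Hu and Peale [9], following Hu, Peale and Reingold [10]. They define the mutual VC dimension as the size of the largest set shattered by two classes. They show that it characterizes comparative learning, with sample complexity between $\Omega(d/\epsilon)$ and $\tilde O(d/\epsilon^2)$ in dimension $d$, and that its real-valued version characterizes realizable multiaccuracy. We borrow their device of keeping a hypothesis only where it agrees with another.

The conflict dimension is a mutual VC dimension of the conflict sets. The mutual dimension of the groups themselves does not characterize our problem, for proper or improper learners: it is infinite in every example of Theorem 4. That groups defined by $x$ alone need not compete with each other is familiar from multi-group learning [14].

**Partial concept classes.** Alon et al. [1] showed that partial classes of finite VC dimension are learnable, although their completions may all have infinite dimension. Recent work gives optimal approximate disambiguations [2] and the optimal agnostic sample complexity [17]. Lemma 1 belongs to this line, and we claim no priority for its single-population case $q=1$. We need one completion that serves many possible rare groups at once. Our proof uses an entropy increment in the style of correlation rounding [13].

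## 3 Method

A *partial concept* is a map $c:\mathcal X\to\{-1,0,1\}$, where $0$ means undefined. A class of partial concepts shatters $S$ if it realizes every vector in $\{\pm1\}^S$. Lemma 1 below replaces each $c$ by a *completion* $\bar c:\mathcal X\to[-1,1]$ that is close to $c$ where $c$ is defined. The completions can all be evaluated accurately from few group labels.

Both algorithms work on the support of $P$. They apply Lemma 1 to all groups of probability at least $q$ that members of $\mathcal F_1$ define, a step that uses no group labels. We make no claim of computational efficiency.

**Algorithm 1 (arbitrary groups).**

*Stage 1: Building a small predictor class.* For $h\in\mathcal F_1$, $f\in\mathcal F_2$ and $\omega\in[0,\infty)^G$, put
$$w(x)=\omega_{h(x,1)}P(x,1)-\omega_{h(x,-1)}P(x,-1),\qquad c=f\cdot\mathbf 1[fw>0].\tag{1}$$
Thus $c$ keeps the predictions of $f$ that help a weighted sum of the group errors. Let $\mathcal T$ be the convex hull of the completions of these concepts.

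*Stage 2: Robust training.* Minimize the empirical worst-group error on $\mathcal D_1$ over $\mathcal T$.

**Algorithm 2 (nested groups).**

*Stage 1: Fitting group weights.* Write $h_g(x)=\mathbf 1[h(x,y_g)=g]$. For each $g$ and each sign $\varsigma$, complete the partial class
$$\{\varsigma f\cdot\mathbf 1[\varsigma f=2h_g-1]: h\in\mathcal F_1,\ f\in\mathcal F_2\}.\tag{2}$$
Let $\mathcal T_g$ consist of the completions for both signs and the constant $1$. Choose $\hat h_g:\mathcal X\to[0,1]$ to minimize
$$\max_{a\in\mathcal T_g}\Big|\sum_xP(x,y_g)\hat h_g(x)a(x)-\frac1m\sum_{j\le m}\mathbf 1[z_j=g]\,a(x_j)\Big|,\tag{3}$$
taking $\hat h_g=0$ if $g$ does not occur in $\mathcal D_1$.

*Stage 2: Robust training.* Run GDRO over $\operatorname{conv}\mathcal F_2$, with group $g$ represented by the points of class $y_g$ weighted by $\hat h_g$. The weights need not sum to one across groups.

## 4 Analysis

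Write $\Lambda=\log(e/q)$. The positive constants $C,c_0$ are absolute, and $C_G,c_G$ depend only on $G$. Proofs are in Appendix A.

We first state the completion lemma. Let $\mu$ be a distribution with finite support $\mathcal X$. A *subpopulation* is a joint law of $(x,\chi)$ with $x\sim\mu$ and $\chi\in\{0,1\}$. Its mass is $\beta=\Pr(\chi=1)$. From $m$ independent copies and independent uniform signs $\sigma_j$, define a random vector $W\in\mathbb R^{\mathcal X}$ by
$$\langle W,\phi\rangle=\frac1{\beta m}\sum_{j\le m}\sigma_j\chi_j\phi(x_j).$$

**Lemma 1.** *Let $\mathcal C$ be a partial class on $\mathcal X$ of VC dimension at most $V$, where $V\ge1$ is an integer. Let $q\in(0,1]$ and $\epsilon=\sqrt{V\Lambda/(qm)}$. For any finite family of subpopulations of mass at least $q$, there are functions $\bar c\in[-1,1]^{\mathcal X}$, $c\in\mathcal C$, such that*

1. *$\sum_{x:c(x)\ne0}\mu(x)|\bar c(x)-c(x)|\le Cq\epsilon$ for every $c$;*
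2. *$\mathbb E\max_c|\langle W,\bar c\rangle|\le C\epsilon$ for every subpopulation in the family.*

For the remaining results, assume $0<q\le1/50$ and $m\ge1$.

**Theorem 1.** *Let $(\mathcal F_1,\mathcal F_2)$ be any pair, with conflict dimension $d$.*

*(a) If $d<\infty$, then Algorithm 1 gives $R_m\le C_G\sqrt{(d+1)\Lambda/(qm)}$.*

*(b) If $250\,G^2\log_2G\le d\le\infty$, then $R_m\ge c_G\min\{1,\ d/(qm)\}$.*

*In particular, $R_m\to0$ if and only if $d<\infty$.*

For large $d$ and a fixed small target error, the number of group labels needed is therefore of order $d/q$, up to the factor $\Lambda$. No amount of class-labeled data reduces it further. Section 5.2 shows that neither bound can be improved as a function of $(d,q,m)$, apart from $\Lambda$ and constants.

Algorithm 1 is improper. For nested groups, a proper two-stage method obeys the same bound.

**Theorem 2.** *If the groups are nested and $d<\infty$, then Algorithm 2 gives $R_m^{prop}\le C_G\sqrt{(d+1)\Lambda/(qm)}$. Suppose instead that $P$ is unknown, and the learner has $n\ge m$ independent class-labeled points, the first $m$ of which carry group labels. Then a sample version of Algorithm 2 satisfies*
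$$\mathbb E\,L_{robust}(\hat f)-L^*\le C_G\Bigg(\sqrt{\frac{(d+1)\Lambda}{qm}}+\sqrt{\frac{\operatorname{VC}(\mathcal F_2)}{qn}}\Bigg).$$

Unlike Theorem 1 of [16], this bound does not involve the error of a group classifier. It can be small when the groups cannot be learned (Section 5.1).

For the group structure of Waterbirds and CelebA, we can identify the rate exactly.

**Theorem 3.** *Let $\mathcal A$ be a family of subsets of $\mathcal X$, and let the groups be $z=(y,\mathbf 1[x\in A])$ with $A\in\mathcal A$. Here $d$ is the mutual VC dimension of $\mathcal A$ and $\mathcal F_2$. Suppose $d\ge5$. With the classes and $q$ fixed, both $R_m$ and $R_m^{prop}$ are*
$$\begin{cases}\Theta(1/m)&\text{if }\operatorname{VC}(\mathcal A)<\infty,\\ \Theta(1/\sqrt m)&\text{if }\operatorname{VC}(\mathcal A)=\infty\text{ and }d<\infty,\\ \Theta(1)&\text{if }d=\infty.\end{cases}$$
*In the second case, the assumption $d\ge5$ can be weakened to $|\mathcal F_2|\ge3$.*

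So in this setting, learnability of the attribute is exactly what is needed to beat $1/\sqrt m$. It is not needed for consistency.

Finally, the nesting assumption in Theorem 2 cannot be dropped. Without it, proper learners have a continuum of rates.

**Theorem 4.** *For every $\gamma\in[0,1/2]$ there is a pair with $G=2$ and $d=0$ such that $R_m=0$ for all $m\ge0$, while $R_m^{prop}=\Theta(m^{-\gamma})$ for fixed $q$.*

The lower bound covers every choice of first stage in BARACK, including semi-supervised ones. It can be avoided only by letting the final model leave $\operatorname{conv}\mathcal F_2$.

## 5 Examples

### 5.1 Neither Class Is Learnable

Let $\mathcal X=\mathbb R^2$. Let $\mathcal A$ contain the sets whose indicator is nondecreasing in both coordinates. Let $\mathcal F_2$ contain the classifiers that are nondecreasing in the first coordinate and nonincreasing in the second.

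The family $\mathcal A$ shatters every finite subset of a decreasing line, and $\mathcal F_2$ shatters every finite subset of an increasing line. Any two points are comparable in at least one of the two orders, so $d=1$. By Theorem 3 the rate is $\Theta(1/\sqrt m)$, although both VC dimensions are infinite.

On the $N\times N$ grid both VC dimensions equal $N$. By the usual no-free-lunch argument, predicting the groups accurately takes $\Omega(N)$ group labels in the worst case, and so does learning from $\mathcal D_1$ alone. Theorem 2 reaches excess error $\epsilon$ with $O(\Lambda/(q\epsilon^2))$ group labels and $O((N+\Lambda)/(q\epsilon^2))$ class labels.

### 5.2 The Two Ends of Theorem 1

Take $G=2$ and let $\mathcal F_1$ contain all maps. In the *finite pair*, $\mathcal X=[d]$ and $\mathcal F_2$ contains all classifiers. In the *column pair*, $\mathcal X=([d]\times\mathbb N)\cup\{*\}$, and $\mathcal F_2$ contains the classifiers that are constant on each column $\{i\}\times\mathbb N$ and equal $1$ at $*$. Both pairs have conflict dimension $d\ge1$.

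**Proposition 1.** *The finite pair has $R_m\le 8d/(qm)$. The column pair has $R_m\ge c_0\min\{1,\sqrt{d/(qm)}\}$.*

### 5.3 The Pair in Theorem 4

Let $\mathcal X$ be a disjoint union of blocks $B_1,B_2,\dots$ with $|B_i|=\lceil 2i^{\gamma/(1-\gamma)}\rceil$. Let $\mathcal F_1$ contain all maps into $\{1,2\}$ that ignore $y$. Let $\mathcal F_2$ contain the classifiers that predict $-1$ at least once in every block.

There are no conflicts. However, a proper learner may be forced to make an error in each block, and it needs group labels to decide who should bear that error.

## 6 Conclusion

With realizable groups and unlimited class labels, the conflict dimension decides whether few group labels suffice. For groups formed from the class and a binary attribute, GDRO on estimated memberships attains the optimal rate in $m$ under the mild condition of Theorem 3, even when the memberships cannot be predicted accurately. For general groups, the restriction to proper outputs can itself be the obstacle. We leave open whether the factor $\Lambda$ is needed, whether the three-rate classification extends to all pairs, and when the bounds can be attained efficiently.

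## Appendix A: Theoretical Proofs

### A.1 Notation

Put $k=qm$, and let $\mu$ be the law of $x$. Inner products are unweighted sums over $x$. For $\phi\in[-1,1]^{\mathcal X}$, put
$$\nu(\phi)=\min\{1,\ \mu(\phi\neq0)/q\}.$$
The *error mass* of group $g$ is $e_g(f)=q_gL_g(f)$. An input is *seen* if it occurs in $\mathcal D_1$. Constants may change from line to line.

We use Sauer's lemma, symmetrization, Rademacher contraction, Sion's minimax theorem, and the inequalities of Pinsker, Fano and Donsker–Varadhan in their standard forms. We also use
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\delta)\,\|\,\mathrm{Ber}(\tfrac12-\delta)\big)\le11\delta^2\qquad(0\le\delta\le\tfrac18).\tag{4}$$

### A.2 Helper Results

The first result is the one-inclusion bound of [7], as applied to partial classes in [1].

**Lemma 2.** *For a partial class of VC dimension at most $V$, there is a rule with the following property. Let $c$ belong to the class, and let $x_1,\dots,x_{s+1}$ be i.i.d. From $(x_j,c(x_j))_{j\le s}$ the rule computes $\psi\in\{\pm1\}^{\mathcal X}$ with $\Pr(\psi(x_{s+1})=-c(x_{s+1}))\le V/(s+1)$.*

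The rule discards sample points where $c$ is undefined. Its leave-one-out error count on the remaining points is at most $V$, which gives this form of the bound.

The next lemma is the perturbation argument behind Theorem 1 of [16].

**Lemma 3.** *(a) Let $\hat e_g(f)$ and $\hat q_g$ be nonnegative estimates that vanish for absent groups. Put $\hat L_g=\min\{1,\hat e_g/\hat q_g\}$, with $0/0=0$. A minimizer of $\max_g\hat L_g$ over a set $\mathcal T$ has worst-group error at most*
$$\inf_{\mathcal T}L_{robust}+2\max_{g:q_g>0}\ \sup_{f\in\mathcal T}\frac{|\hat e_g(f)-e_g(f)|+|\hat q_g-q_g|}{q_g}.$$
*(b) Given $P$ and a group classifier with error probability $\zeta$, a proper learner can achieve excess error at most $4\zeta/q$.*

*Proof.* (a) If $\hat e_g\le\hat q_g$, then $q_g(\hat L_g-L_g)=\hat L_g(q_g-\hat q_g)+\hat e_g-e_g$. Otherwise $0\le q_g(\hat L_g-L_g)\le q_g-\hat q_g+\hat e_g-e_g$. In both cases the displayed fraction bounds $|\hat L_g-L_g|$, and the claim follows.

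(b) Assume $\zeta<q/2$, since otherwise the bound is trivial. Discard the predicted groups of mass below $q/2$. These are exactly the absent groups. Now apply (a), where both estimation errors are at most $\zeta$. ∎

The third result is the main step toward Lemma 1.

**Lemma 4.** *Let $\mu,\mathcal C,V$ be as in Lemma 1, let $r\ge V$ be an integer, and let $b>0$. Let $u\in\mathbb R^{\mathcal X}$ be a random vector with finitely many values and $\|u\|_1=1$. Suppose that*

- *(A) for each value of $u$, some $c\in\mathcal C$ equals $\operatorname{sign}u$ wherever $u\ne0$;*
- *(B) $|u(x)|\le\mu(x)/(qb)$ for all $x$;*
- *(C) $\log\mathbb E e^{\lambda b\langle u,\phi\rangle}\le r+\lambda^2\nu(\phi)/k$ for all $\phi\in[-1,1]^{\mathcal X}$ and $0\le\lambda\le k$.*

*Then $\min\{b,b^2\}\le Cr\Lambda/k$.*

*Proof.* We may assume $b^2k\ge r$. The idea is that $O(r)$ samples from $|u|$ predict most of its signs, while (C) limits the correlation of $u$ with any test that carries little information.

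Given $u$, draw $X_1,X_2,\dots$ independently from $|u|$, and put $\xi_i=(X_i,\operatorname{sign}u(X_i))$. Let $p_t$ be the conditional law of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$. Then $(p_t)$ is a martingale, and
$$u_t:=\mathbb E[u\mid\xi_1,\dots,\xi_t]=p_t(\cdot,1)-p_t(\cdot,-1).$$
Let $\mu'(x,\pm1)=\mu(x)/2$ and $D_t=\mathbb E\,\mathrm{KL}(p_t\|\mu')$. The martingale property gives
$$\mathbb E\,\mathrm{KL}(p_{T+s}\|p_T)=D_{T+s}-D_T.$$
So $D_t$ is nonnegative and nondecreasing. By (B) it is bounded.

*Step 1: A bound on tests.* Let $\phi\in[-1,1]^{\mathcal X}$ be a function of $\xi_1,\dots,\xi_s$ that always satisfies $\nu(\phi)\le\nu_0$. For an integer $J\ge1$, put $Z=r+sD_{Js}$. We claim that
$$\mathbb E\langle u,\phi\rangle\le\sqrt{\frac{2D_{Js}}J}+\frac1b\Big(2\sqrt{\frac{\nu_0Z}k}+\frac Zk\Big).\tag{5}$$

Choose $T\in\{0,s,\dots,(J-1)s\}$ with $D_{T+s}-D_T\le D_{Js}/J$. Computing $\phi$ from the block $\xi_{T+1},\dots,\xi_{T+s}$ does not change the law of $(u,\phi)$. With this choice, Pinsker's inequality gives
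$$\mathbb E\langle u,\phi\rangle=\mathbb E\langle u_{T+s},\phi\rangle\le\mathbb E\langle u_T,\phi\rangle+\sqrt{2D_{Js}/J}.$$

The mutual information between the block and $\xi_1,\dots,\xi_T$ is at most the expected divergence of the conditional law of the block from $(\mu')^{\otimes s}$. By the chain rule this divergence is $\sum_{i=T}^{T+s-1}D_i\le sD_{Js}$. By Jensen's inequality, $u_T$ satisfies (C). The Donsker–Varadhan inequality therefore gives
$$\lambda b\,\mathbb E\langle u_T,\phi\rangle\le Z+\lambda^2\nu_0/k\qquad(0\le\lambda\le k).$$
Taking $\lambda=\min\{k,\sqrt{Zk/\nu_0}\}$ proves (5).

*Step 2: The divergences grow slowly.* Put
$$M=\max\Big\{1,\ \sup_{t\ge r}D_t\sqrt{r/t}\Big\}<\infty.$$
Fix $t\ge r$ and $\eta\ge0$, and write $\rho=t/r$. Define
$$H=\{x:\max_\pm p_t(x,\pm1)>e^\eta\mu(x)/q\},\qquad\tau(\eta)=\Pr(X_{t+1}\in H).$$
Then $\mu(H)\le qe^{-\eta}$. If $b\ge e^{-\eta}$, then (B) shows that $H$ is empty and $\tau(\eta)=0$. Suppose that $b<e^{-\eta}$.

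Let $N=\lceil e^{\eta/6}\rceil$, $s=Nt$ and $J=N^5$. Let $\psi$ be the predictor of Lemma 2 trained on $\xi_1,\dots,\xi_s$, and put $\phi=\mathbf 1_H\psi$. By (A), Lemma 2 applies conditionally on $u$, so
$$\mathbb E\langle u,\phi\rangle\ge\tau(\eta)-2V/s\ge\tau(\eta)-2/N.$$
The definition of $M$ gives $D_{Js}\le MN^3\sqrt\rho$, and hence $Z/r\le2MN^4\rho^{3/2}$.

Apply (5) with $\nu_0=e^{-\eta}$, and put $\alpha=e^{-\eta}Z/r$. Since $b^2k\ge r$ and $b<e^{-\eta}$, the last term of (5) is at most $2\sqrt\alpha+\alpha$. As $\tau\le1$, we may replace it by $3\sqrt\alpha$ when bounding $\tau$. Using $e^{\eta/6}\le N\le2e^{\eta/6}$, we get
$$\tau(\eta)\le\frac2N+\frac{\sqrt{2M}\rho^{1/4}}N+3\sqrt{2M}\rho^{3/4}N^2e^{-\eta/2}\le21M\rho\,e^{-\eta/6}.$$
It follows that
$$D_t=\log\frac2q+\mathbb E\log\frac{q\,p_t(\xi_{t+1})}{\mu(X_{t+1})}\le\Lambda+\int_0^\infty\tau(\eta)\,d\eta\le\Lambda+6\log(21eM\rho).$$
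Divide by $\sqrt\rho$ and take the supremum over $t$. This yields $M\le\Lambda+6\log M+C$, so $M\le C\Lambda$. Substituting back,
$$D_t\le C\Lambda+6\log(t/r)\qquad(t\ge r).\tag{6}$$

*Step 3: Conclusion.* Let $\phi$ be the predictor of Lemma 2 trained on $s=4r$ points, so that $\mathbb E\langle u,\phi\rangle\ge1/2$. By (6), there is an integer $J\le C\Lambda$ with $D_{Js}\le J/32$. Then $Z\le Cr\Lambda$, and (5) with $\nu_0=1$ gives $b/4\le2\sqrt{Z/k}+Z/k$. Hence $\min\{b,b^2\}\le256Z/k$. ∎

### A.3 Proof of Lemma 1

If $\epsilon\ge1$, take $\bar c=c$ and use $\mathbb E\|W\|_1\le1$. Assume now that $\epsilon<1$.

Since $\cosh t\le1+t^2$ for $|t|\le1$, every subpopulation in the family satisfies
$$\log\mathbb Ee^{\lambda\langle W,\phi\rangle}\le\frac{\lambda^2}{\beta m}\mathbb E[\phi(x)^2\mid\chi=1]\le\frac{\lambda^2\nu(\phi)}k\qquad(0\le\lambda\le k).\tag{7}$$
For a collection $a=(a_c)_{c\in\mathcal C}$ of unrestricted vectors in $\mathbb R^{\mathcal X}$, define
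$$Q_c(a)=\frac1q\sum_{x:c(x)\ne0}\mu(x)\big(1-c(x)a_c(x)\big)_+,\qquad F(a)=\max_W\ \mathbb E\max_c\big[\langle W,a_c\rangle+Q_c(a)\big].$$
The outer maximum is over the subpopulations. We show that $\inf_aF(a)\le C\epsilon$.

*Duality.* We have $F(a)=\max_\kappa\mathbb E_\kappa[\langle W,a_c\rangle+Q_c(a)]$. Here $\kappa$ ranges over joint laws of a subpopulation, a vector $W$ with the law prescribed by that subpopulation, and a concept $c$. These laws form a compact polytope. The expectation is linear in $\kappa$, and convex and continuous in $a$. By the minimax theorem it suffices to bound the infimum over $a$ for each fixed $\kappa$.

Put $v=\mathbb E_\kappa[W\mid c]$. The infimum separates over $c$ and $x$. It is $-\infty$ unless, almost surely,
$$v(x)=0\ \text{ where }c(x)=0,\qquad0\le c(x)v(x)\le\mu(x)/q\ \text{ elsewhere}.$$
When these conditions hold, the infimum is attained at $a_c=c$ and equals $\mathbb E\|v\|_1$. By Jensen's inequality, $v$ satisfies the final bound in (7).

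*Bounding the dual value.* Fix $b>0$ with $p=\Pr(\|v\|_1\ge b)>0$. Let $u$ be $v/\|v\|_1$ conditioned on this event. Conditions (A) and (B) of Lemma 4 hold. Since $b\langle u,\phi\rangle\le\max\{0,\langle v,\phi\rangle\}$, we have
$$\mathbb Ee^{\lambda b\langle u,\phi\rangle}\le(2/p)\,e^{\lambda^2\nu(\phi)/k}.$$
So (C) holds with $r=V+\lceil\log(2/p)\rceil$, and Lemma 4 gives
$$\Pr(\|v\|_1\ge b)\le\exp\Big(V+2-\frac{k\min\{b,b^2\}}{C\Lambda}\Big).$$
Thus $Y=\min\{\|v\|_1,\|v\|_1^2\}$ has mean at most $C\epsilon^2$. As $\|v\|_1\le\sqrt Y+Y$, we get $\mathbb E\|v\|_1\le C\epsilon$.

*Clipping.* Choose $a$ with $F(a)\le C\epsilon$, and let $\bar c$ be $a_c$ clipped to $[-1,1]$. Since $\mathbb EW=0$, each $Q_c(a)$ is at most $F(a)$. Also $|\bar c-c|\le(1-ca_c)_+$ where $c\ne0$. This proves the first claim.

Since $Q_c\ge0$, contraction gives $\mathbb E\max_c\langle W,\bar c\rangle\le F(a)$. Fix any $c_1\in\mathcal C$. Centering at $\bar c_1$ and using the symmetry of $W$,
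$$\mathbb E\max_c|\langle W,\bar c\rangle|\le2F(a)+\mathbb E|\langle W,\bar c_1\rangle|\le2F(a)+k^{-1/2}\le C\epsilon.\qquad∎$$

### A.4 Proof of Theorem 1(a)

*Dimension of the partial class.* Suppose the concepts in (1) shatter a set $S$ of size $s\ge d+1$. Then $\mathcal F_2$ shatters $S$, so each family of conflict sets has VC dimension at most $d$ on $S$. Moreover, every vector in $\{\pm1\}^S$ is the sign vector of some $w$.

If $x$ lies in no conflict set of $h$ and $w(x)\ne0$, then $w(x)$ has the sign of $P(x,1)-P(x,-1)$. If $x\in C_{g,g'}(h)$, it has the sign of $\omega_{g'}P(x,1)-\omega_gP(x,-1)$. So a sign vector without zeros is determined by the traces of the conflict sets on $S$, and by which of at most $G^2s$ fixed linear forms in $\omega$ are positive. Sauer's lemma gives
$$2^s\le\Big(\frac{es}{d+1}\Big)^{(d+1)G^2}(eGs)^G.$$
Hence $s\le V$ for an integer $V\le C_G(d+1)$. Apply Lemma 1 with this $V$. The family of possible groups is finite because $P$ has finite support.

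*Approximation.* Let $h$ be the true grouping and let $\lambda$ be a distribution on its present groups. Take $\omega_g=\lambda_g/q_g$ for present groups, and $\omega_g=0$ otherwise. Then $|w|\le\mu/q$, and every predictor $a$ satisfies
$$\sum_g\lambda_gL_g(a)=\tfrac12-\tfrac12\langle w,a\rangle.$$
Some $f\in\mathcal F_2$ has $\sum_g\lambda_gL_g(f)\le L^*$. Let $c$ be its concept in (1). Where $c=0$ we have $wf=-|w|\le w\bar c$, and elsewhere $c=f$. Therefore
$$\langle w,f\rangle\le\langle w,\bar c\rangle+\sum_{x:c(x)\ne0}|w(x)|\,|\bar c(x)-c(x)|.\tag{8}$$
By Lemma 1 the last sum is at most $C\epsilon$. So for each $\lambda$, some member of $\mathcal T$ has weighted error at most $L^*+C\epsilon$. The minimax theorem gives $\min_{\mathcal T}L_{robust}\le L^*+C\epsilon$.

*Estimation.* Let $\hat e_g$ and $\hat q_g$ be the empirical quantities on $\mathcal D_1$. For a present group, $\mathbb E|\hat q_g-q_g|\le q_g/\sqrt k$. Symmetrization, with each $y_j$ absorbed into $\sigma_j$, and Lemma 1 give $\mathbb E\sup_{\mathcal T}|\hat e_g-e_g|\le Cq_g\epsilon$. Apply Lemma 3(a), bounding the maximum over groups by their sum. ∎

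### A.5 Proof of Theorem 1(b)

Call $(h(x,-1),h(x,1))$ the *pattern* of $h$ at $x$. Let $S$ be a nonempty finite set shattered by $\mathcal F_2$ and by the conflict sets of a pattern $\pi=(g_-,g_+)$, where $g_-\ne g_+$.

*Step 1: Reduction to two patterns.* This step is a variant of the comparison between graph and Natarajan dimensions [3]. Let $d'\ge1$ be the largest size of a set $S'\subseteq S$ for which there is a pattern $\pi'\ne\pi$ such that $\mathcal F_1$ realizes every map $S'\to\{\pi,\pi'\}$. We claim that
$$d'\ge|S|/(50\,G^2\log_2G).\tag{9}$$

Choose $T\subseteq S$ uniformly, and choose $h_T\in\mathcal F_1$ whose pattern on $S$ equals $\pi$ exactly on $T$. Reveal its patterns at $s=4G^2d'$ independent uniform points of $S$.

For each $\pi'\ne\pi$, treating all patterns other than $\pi,\pi'$ as undefined gives a partial class of dimension at most $d'$. Run Lemma 2 on each of these classes. Let $\hat T$ be the set where all the predictors say $\pi$. By a union bound, $\mathbb E|T\triangle\hat T|\le|S|/4$.

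Given the sample locations, $\hat T$ takes at most $G^{2s}$ values. Fano's inequality in each coordinate and concavity of the binary entropy $H_2$ give $|S|(1-H_2(1/4))\le2s\log_2G$. This proves (9).

*Step 2: The hard instances.* Suppose $d'\ge5$, and write $\pi'=(g'_-,g'_+)$. After exchanging the two class labels if necessary, $g'_+\ne g_+$. Let $\Gamma=\{g_-,g'_-,g'_+\}\setminus\{g_+\}$.

Reserve four points of $S'$. Give each group in $\Gamma\cup\{g_+\}$ its own reserved point, with a fixed pattern and a single class label that put it in that group. The points for $\Gamma$ receive mass $q$ each.

Let $N=d'-4$ and $w=\min\{1/(20m),\,q/(20N)\}$. For each of the $N$ unreserved points, set $P(x,1)=w$ and $P(x,-1)=w/6$. Their total mass is below $q/10$. All remaining mass, which exceeds $0.9$, goes to the reserved point of $g_+$.

Independently give each unreserved point pattern $\pi'$ with probability $1/6$, and pattern $\pi$ otherwise. Every outcome is a valid instance with the same $P$.

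*The benchmark.* Some $f\in\mathcal F_2$ is correct on the reserved points and, on the others, predicts $-1$ at pattern $\pi$ and $1$ at pattern $\pi'$. Its errors at pattern $\pi$ fall on $g_+$ and have mass at most $Nw$. Its other errors have expected mass $Nw/36$. As $q\le1/50$,
$$\mathbb EL^*\le\frac{Nw}{0.9}+\frac{Nw}{36q}\le0.05\,\frac{Nw}q.$$

*The learner.* An unreserved point is unseen with probability at least $1-7mw/6\ge0.94$, and its pattern is then independent of the data. Predicting $1$ there costs group $g_-$ expected error mass at least $5w/36$. Predicting $-1$ costs group $g'_+$ at least $w/6$. These two groups, which may coincide, lie in $\Gamma$, and their union has mass at most $2.1q$. So
$$\mathbb EL_{robust}(\hat f)\ge\frac{0.94\cdot5}{36\cdot2.1}\,\frac{Nw}q\ge0.06\,\frac{Nw}q.$$
Subtracting, we obtain
$$R_m\ge\frac1{2000}\min\Big\{1,\frac{d'-4}{qm}\Big\}.\tag{10}$$
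Combine (9) and (10), taking $|S|=d$, or $|S|$ arbitrarily large if $d=\infty$. ∎

### A.6 Proof of Theorem 2

*Known $P$.* For nested groups, $h_g$ is the indicator of a union of at most $G$ conflict sets. A set shattered by the class (2) is shattered both by $\mathcal F_2$ and by $\{h_g:h\in\mathcal F_1\}$. The counting argument of A.4 bounds its size by $C_G(d+1)$. Let $\epsilon$ be the corresponding value in Lemma 1.

Fix a present group $g$, and let $\Delta_g$ be the value of (3) at the true $h_g$. Symmetrization and Lemma 1 give $\mathbb E\Delta_g\le Cq_g\epsilon$. Put
$$w(x)=P(x,y_g)\big(h_g(x)-\hat h_g(x)\big).$$
Since $\hat h_g$ minimizes (3), we have $|\langle w,a\rangle|\le2\Delta_g$ for all $a\in\mathcal T_g$.

Note that $|w|\le\mu$ and $w\,(2h_g-1)\ge0$. Let $c$ be the concept in (2) given by the true $h$, some $f\in\mathcal F_2$ and a sign $\varsigma$. Wherever $c=0$, we have $\varsigma fw=-|w|$. So (8) holds with $\varsigma f$ in place of $f$. Using both signs,
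$$\sup_{f\in\operatorname{conv}\mathcal F_2}|\langle w,f\rangle|\le2\Delta_g+Cq\epsilon,\qquad|\langle w,1\rangle|\le2\Delta_g.$$
The estimates used in Stage 2 satisfy $q_g-\hat q_g=\langle w,1\rangle$ and $e_g(f)-\hat e_g(f)=\langle w,1-y_gf\rangle/2$. Lemma 3(a) now proves the first claim.

*Finite $n$.* Let $P_n$ be the empirical law of all $n$ pairs $(x_i,y_i)$. Draw $m$ independent uniform indices from $[n]$, and rename the $j$th distinct index as $j$. Only indices at most $m$ result, so their group labels are available. Given $P_n$, the order of the data is uniformly random. The selected points are therefore an i.i.d. sample from $P_n$.

Run Algorithm 2 on this sample, with $P_n$ and $q/2$ in place of $P$ and $q$. By Chernoff's bound, $(P_n,h)$ is a valid instance except with probability $Ge^{-qn/8}$. When it is valid, the first claim bounds the excess error under $P_n$.

Finally, the standard VC bound within each group shows that the expected uniform difference between worst-group errors under $P_n$ and $P$ is at most $C_G\sqrt{(\operatorname{VC}(\mathcal F_2)+1)/(qn)}$. Add these terms and use $m\le n$. ∎

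### A.7 Proof of Theorem 3

Only two patterns exist, so Step 2 of A.5 applies directly to any set shattered by both classes. Thus (10) gives the lower bounds in the first and third cases.

If $\operatorname{VC}(\mathcal A)<\infty$, Lemmas 2 and 3(b) give $R_m^{prop}\le4\operatorname{VC}(\mathcal A)/(qm)$. The groups are nested, so Theorem 2 gives the upper bound in the second case. The upper bound in the third case is trivial. It remains to show that $R_m\ge c_0/\sqrt m$ when $\operatorname{VC}(\mathcal A)=\infty$ and $|\mathcal F_2|\ge3$.

Take three members of $\mathcal F_2$ and a set $U$ of at most three points on which they are pairwise distinct. Split $\mathcal A$ according to its traces on $U$. A finite union of VC classes is a VC class, so one part has infinite dimension.

For any $M$, this part shatters $8M$ points outside $U$. Among them is a set $S$ of $M$ points on which each of the three classifiers is constant. Two of the classifiers, $f$ and $f'$, have the same value $y_0$ on $S$. They differ at some $x_0\in U$.

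Put mass $1/4$ on each of $(x_0,\pm1)$, and spread mass $1/2$ uniformly over $S\times\{y_0\}$. Let a uniformly random subset of $S$ of size $\theta M$ share the attribute of $x_0$, where $\theta\in[3/8,5/8]$. The three present groups have masses $1/4+\theta/2$, $1/4$ and $(1-\theta)/2$.

A predictor that outputs $-y_0$ at $x_0$ with probability $t$ has worst-group error at least
$$\max\Big\{\frac t{1+2\theta},\ 1-t\Big\},$$
and mixtures of $f$ and $f'$ attain this value. The optimum is at $t_\theta=1-1/(2+2\theta)$, and the excess error is at least $|t-t_\theta|/3$.

Take $\theta=1/2\pm\delta$ with $\delta=1/(8\lceil\sqrt m\rceil)$, and let $M\to\infty$ through multiples of $1/\delta$. The two values of $t_\theta$ differ by at least $4\delta/9$. Up to $o(1)$ in total variation, the attributes observed on $S$ are independent $\mathrm{Ber}(\theta)$ variables, independent of their locations. By (4) and Pinsker's inequality, the two data laws are within total variation $1/2+o(1)$. Le Cam's two-point argument gives $R_m\ge\delta/27$. ∎

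### A.8 Proof of Theorem 4

Use the pair of Section 5.3. Let $f^B$ be a Bayes classifier for $P$. Groups depend only on $x$, so $f^B$ minimizes every $L_g$ at once. Hence $R_m=0$.

*Proper lower bound.* Let $N=\lceil(2m)^{1-\gamma}\rceil$ and $K=\sum_{i\le N}|B_i|$. Then $K\ge N^{1/(1-\gamma)}\ge2m$. Give every point of the first $N$ blocks class label $1$ and mass $w=1/(5K)$.

In each of these blocks, put an independent uniform point $s_i$ in group 2 and the other points in group 1. Put the remaining mass $4/5$ on a point of a later block, with label $-1$ and group 2. Then $q_1\in[1/10,1/5]$ and $q_2\ge4/5$. The classifier that errs only at the points $s_i$ shows that $L^*\le5Nw/4$.

A proper output satisfies $\sum_{x\in B_i}(1-\hat f(x))/2\ge1$. Normalize these summands to a distribution $\pi_i$ on $B_i$. The error mass of group 1 in $B_i$ is then at least $w(1-\pi_i(s_i))$.

Fix the sample locations, the learner's randomness and the other $s_j$. All unseen choices of $s_i$ give the same data. So if $n_i$ points of $B_i$ are seen, the average of $\pi_i(s_i)$ over $s_i$ is at most $(n_i+1)/|B_i|$. Thus
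$$\mathbb E\pi_i(s_i)\le mw+1/2\le0.6.$$
It follows that $\mathbb EL_1(\hat f)\ge2Nw$. The expected excess error is at least
$$\tfrac34Nw\ge\frac{0.15}{|B_N|}=\Omega(m^{-\gamma}).$$

*Proper upper bound.* Only finitely many blocks meet the support of $P$, and we predict $-1$ on the others. Given distributions $\pi_i$ on the blocks, let $f_\pi$ start from $f^B$, draw one point from each $\pi_i$, and set the prediction there to $-1$. This predictor is proper. With $\kappa(x)=(P(x,1)-P(x,-1))_+$,
$$e_g(f_\pi)=e_g(f^B)+\sum_i\sum_{x\in B_i}\pi_i(x)\kappa(x)\mathbf 1[h(x)=g].\tag{11}$$
Every proper predictor is matched or beaten on both groups by some $f_\pi$. So $L^*=L_{robust}(f_{\pi^*})$ for some $\pi^*$.

Let $x_i^\circ$ minimize $\kappa$ on $B_i$, and now put $N=\lceil m^{1-\gamma}\rceil$. Call $\pi$ *allowed* if $\pi_i$ is uniform for $i>N$, and is supported on the seen points and $x_i^\circ$ for $i\le N$. We use two facts.

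- The uniform blocks contribute at most $q_g/|B_N|$ to (11).
- For each fixed $x$, $\mathbb E[\kappa(x)\mathbf 1[x\text{ unseen}]]\le\mu(x)(1-\mu(x))^m\le1/m$.

Make $\pi^*$ allowed by moving its mass on unseen points to $x_i^\circ$ for $i\le N$, and by making the later blocks uniform. Since $\kappa(x_i^\circ)\le\kappa(x)$ on $B_i$, this raises the worst-group error by at most $N/(qm)+1/|B_N|$ in expectation.

For allowed $\pi$, estimate (11) by the empirical version of $e_g(f^B)$ plus the terms with $i\le N$ and $x$ seen. Those terms are known to the learner. Estimate $q_g$ empirically. The omitted terms come only from the uniform blocks and from unseen points $x_i^\circ$, so the same two facts bound them uniformly in $\pi$. By Lemma 3(a), minimizing the estimated worst-group error over allowed $\pi$ gives
$$R_m^{prop}\le C\Big(\frac N{qm}+\frac1{|B_N|}+\frac1{\sqrt{qm}}\Big)=O(m^{-\gamma}).\qquad∎$$

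### A.9 Proof of Proposition 1

For the finite pair, memorize the observed groups. Each of the $2d$ pairs $(x,y)$ contributes expected unobserved mass at most $1/m$. Lemma 3(b) gives the claim.

For the column pair, we simulate noise by deterministic labels on a large domain, as in [4]. Let $\delta=\frac18\min\{1,\sqrt{d/(qm)}\}$, and draw uniform signs $\sigma_1,\dots,\sigma_d$. For $x=(i,j)$ with $j\le M$, independently draw a sign $t(x)$ that equals $\sigma_i$ with probability $1/2+\delta$.

Give each of $(x,\pm1)$ mass $q/(dM)$, and give $(*,1)$ mass $1-2q$. Group 1 consists of the pairs $(x,t(x))$, and group 2 is the rest. Then $q_1=q$, and $L_1$ is the error in predicting $t$. The classifier that equals $\sigma_i$ on column $i$ has $L_2\le q/(1-q)$. So as $M\to\infty$,
$$\mathbb EL^*\le1/2-\delta+o(1).$$

With probability $1-o(1)$, no column point is sampled twice. Each sample then reveals an independent coin from column $i$ with probability $2q/d$. By (4), changing $\sigma_i$ changes this limiting data law by divergence at most $22\delta^2qm/d<1/2$, and so by total variation at most $1/2$.

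Hence $\mathbb E[\sigma_i\hat f(x)]\le1/2+o(1)$ for $x$ in column $i$. The seen points form a vanishing fraction of each column, so $\mathbb EL_1(\hat f)\ge1/2-\delta/2-o(1)$. Therefore $R_m\ge\delta/2$. ∎
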